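# SAMPLE SIZES FOR SIMULATING SPARSE MULTINOMIAL AND NORMAL EXPERIMENTS FROM EACH OTHER

Claude

*Autonomous unpublished manuscript*

A multinomial experiment with $m$ cells, whose probabilities have ratios at most $R$, is compared with its variance-stabilized normal counterpart. The question is how large a sample from one experiment is needed to reproduce the other at sample size $n$, when $m$ grows like $n^b$ with $b>1$. For fixed $R>1$ the answer has order $m\log n$ in both directions. When $R-1$ decays like $n^{-a}$, with $0<a<1/2$ outside a countable set, each deficiency drops from one to zero at a threshold that is found with its exact constant. The same methods apply to densities on $[0,1]^d$ that are bounded away from zero and have Hölder smoothness $\beta<d/2$. There the critical sample size is $n^{1/2+d/(4\beta)}$ for producing white noise from a sample, and $n^{d/(2\beta)}/\log n$ for producing a sample from white noise.

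*AMS subject classifications.* Primary 62B15; secondary 62G20, 62G07.

*Key words and phrases.* Deficiency, sparse multinomial, moment problem, density estimation, white noise.

## 1. Introduction.

For experiments $\mathcal E=\{E_\theta\}$ and $\mathcal F=\{F_\theta\}$ with a common parameter set, Le Cam's deficiency is

$$\delta(\mathcal E,\mathcal F)=\inf_K\sup_\theta\|KE_\theta-F_\theta\|.$$

The infimum is over Markov kernels, and the total-variation distance is normalized to lie in $[0,1]$. A deficiency near zero means that data from the *source* $\mathcal E$ can be turned into data from the *target* $\mathcal F$ without knowledge of $\theta$.

Let $\Theta_R$ be the set of probability vectors in $\mathbb R^m$ with $\max\theta_i\le R\min\theta_i$. Let $\mathcal P_n$ observe a multinomial vector with $n$ trials and probabilities $\theta\in\Theta_R$. Let $\mathcal Q_n$ observe independent $\mathcal N(\sqrt{n\theta_i},1/4)$ variables. Carter (2002), who denotes the second experiment by $\mathcal Q^*$, bounded both deficiencies between them by $C_Rm\log m/\sqrt n$. Ouimet (2021) removed the logarithm. Carter used his bound to recover, for differentiable densities, the equivalence of density estimation and white noise that Nussbaum (1996) had proved for smoothness above $1/2$.

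Some such restrictions are necessary. Brown and Zhang (1998) showed that equivalence fails at smoothness $1/2$. Ray and Schmidt-Hieber (2018) found the order of the deficiencies for smoothness in $(1/2,1]$. Vuursteen (2024) derived a lower bound on the distance between multinomial and Gaussian models from distributed testing.

These results compare equal sample sizes. They leave open whether the failure can be repaired by a little more data or requires a great deal more. Unequal sample sizes within a single model have been studied by Le Cam (1974), Mammen (1986), Low and Zhou (2007) and Axelrod et al. (2022). Here we ask how large $N$ must be for $\delta(\mathcal P_N,\mathcal Q_n)$ or $\delta(\mathcal Q_N,\mathcal P_n)$ to vanish when

$$m=n^{b+o(1)},\qquad b>1. \tag{1.1}$$

Carter's bound, with Ouimet's improvement, shows that $N/m^2\to\infty$ is enough. The true requirement is much smaller, and it depends on $R$ through a sequence of steps.

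Call $N^*=N^*(n)$ the *threshold* for a deficiency if, for every $\eta\in(0,1)$, the deficiency tends to $0$ when $N\ge(1+\eta)N^*$ and to $1$ when $N\le(1-\eta)N^*$. Three sets of constants are needed.

- $\kappa_k$ is the $k$th derivative of $2\sqrt x$ at $x=1$.
- $e_j=b-j(b-1)$. In $\mathcal P_n$ the expected number of cells with count $j$ is $n^{e_j+o(1)}$.
- For $j,l\ge1$, $\gamma_{j,l}$ is the largest real $\Lambda$ for which the following Hankel matrix is singular:

$$\left[\frac{d^{p+q}}{dt^{p+q}}\Big\{(1+t)^{2j}e^{2\Lambda t^2}\Big\}\Big|_{t=0}\right]_{p,q=0}^{l}. \tag{1.2}$$

For example, $\gamma_{j,1}=j/2$, and $\gamma_{1,2}=1.2378\ldots$ is the real root of $16\Lambda^3-24\Lambda^2+6\Lambda-1$.

**THEOREM 1.** *Assume (1.1), and let $R=1+n^{-a+o(1)}$ with $0<a<1/2$.*

(i) *If $k<1/(2a)<k+1$ for an integer $k$, the threshold for $\delta(\mathcal P_N,\mathcal Q_n)$ is*

$$N^*=\big[\,2\kappa_k^2\,(1-2ka)\,m^{2k-1}\,n\log n\,\big]^{1/(2k)}.$$

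(ii) *Suppose that none of the numbers $e_j/(2a)$, $j\ge1$, is a positive integer. If $a>1/4$, the threshold for $\delta(\mathcal Q_N,\mathcal P_n)$ is*

$$N^*=\frac{Jm}{2\log(m/n)},\qquad J=\max\{j:e_j>2a\}.$$

*If $a<1/4$, it is*

$$N^*=m\cdot\max\{\gamma_{j,l}:\ j,l\ge1,\ e_j>4la\}.$$

When $b>2$, only $j=1$ matters, and the first steps are as follows.

| Range of $a$ | $\mathcal P_N$ to $\mathcal Q_n$ | $\mathcal Q_N$ to $\mathcal P_n$ |
|---|---|---|
| $(1/4,\,1/2)$ | $[2(1-2a)\,mn\log n]^{1/2}$ | $m/(2\log(m/n))$ |
| $(1/6,\,1/4)$ | $[\frac12(1-4a)\,m^3n\log n]^{1/4}$ | $m/2$ |
| $(1/8,\,1/6)$ | $[\frac98(1-6a)\,m^5n\log n]^{1/6}$ | $m/2$ |
| $(1/10,\,1/8)$ | $[\frac{225}{32}(1-8a)\,m^7n\log n]^{1/8}$ | $(1.2378\ldots)\,m$ |

For fixed $R$, as in Carter's theorem, the two directions have the same order.

**THEOREM 2.** *Assume (1.1), and fix $R>1$. There are constants $0<c<C$, depending only on $b$ and $R$, such that both $\delta(\mathcal P_N,\mathcal Q_n)$ and $\delta(\mathcal Q_N,\mathcal P_n)$ tend to $1$ when $N\le cm\log n$, and both tend to $0$ when $N\ge Cm\log n$.*

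Thus the source needs of order $\log n$ observations in every cell, even when the target is a sample that leaves almost every cell empty.

The last theorem concerns densities. Fix $0<\varepsilon<1<M$. Let $\mathcal H$ be the class of densities $f\ge\varepsilon$ on $[0,1]^d$ with Hölder norm $\|f\|_{C^\beta}\le M$. The experiment $\bar{\mathcal P}_n$ observes $n$ independent draws from $f\in\mathcal H$, and $\bar{\mathcal Q}_n$ observes

$$dY(t)=\sqrt{f(t)}\,dt+\frac1{2\sqrt n}\,dW(t).$$

**THEOREM 3.** *Let $0<\beta<d/2$. Then*

$$\delta(\bar{\mathcal P}_N,\bar{\mathcal Q}_n)\to0\iff \frac{N}{n^{1/2+d/(4\beta)}}\to\infty,$$

$$\delta(\bar{\mathcal Q}_N,\bar{\mathcal P}_n)\to0\iff \frac{N\log n}{n^{d/(2\beta)}}\to\infty.$$

*In each case the deficiency tends to $1$ if the ratio on the right tends to $0$.*

We do not treat the exponents excluded in Theorem 1, the best constants in Theorem 2, or the boundary $\beta=d/2$.

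The lower bounds hold for all kernels, including those that combine different cells. Most of them come from a positivity property of the source. Apart from a known factor, mixtures of Poisson likelihoods are absolutely monotone and mixtures of normal likelihoods are exponentially convex [see Widder (1941) for these classes]. The target's likelihoods violate the property, and $R$ determines which violations can be detected.

Several of the tools are borrowed.

- Decision problems that ask for a list of cells appear in Low and Zhou (2007). The first construction in Section 7.3 is of the kind used by Brown and Zhang (1998), and unbalanced two-point priors are used by Ray and Schmidt-Hieber (2018).
- Moment matching and unbiased estimation of approximating polynomials come from functional estimation [Lepski, Nemirovski and Spokoiny (1999), Wu and Yang (2016)].
- Truncating a signed kernel is familiar from average-case reductions, where logarithmic losses also occur [Ma and Wu (2015), Brennan, Bresler and Huleihel (2018), Lou, Bresler and Pananjady (2024)].

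Section 2 reduces the problem to one cell. Sections 3–5 prove Theorem 1, Section 6 proves Theorem 2, and Section 7 proves Theorem 3.

### 1.1. *Notation and standard bounds.*

The letter $Z$ denotes a standard normal variable, and $\phi$ its density. Constants $c,C$ are positive, do not depend on $n$, and may change from line to line.

The squared Hellinger distance $H^2=\int(\sqrt p-\sqrt q)^2$ is subadditive over products. It satisfies $\|P-Q\|\le H$ and $H^2\le\int(p-q)^2/p$. It is at most $\int(\sqrt g-\sqrt{g'})^2$ between Poisson processes with intensities $g,g'$, and at most $|\mu-\mu'|^2/4$ between standard normal vectors shifted by $\mu,\mu'$.

For $0<\zeta^2\le2w\le2$, a change of measure gives

$$\mathbb E\big(e^{\zeta Z-\zeta^2/2}-e^w\big)_+\le\mathbb E\big(\zeta Z+\zeta^2/2-w\big)_+\le2\zeta e^{-w^2/(2\zeta^2)}. \tag{1.3}$$

Write $D_hg(x)=g(x+h)-g(x)$. For smooth $g$, we have $D_h^kg(x)=h^kg^{(k)}(\xi)$ for some $\xi\in[x,x+kh]$.

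## 2. Reduction to a single cell.

Each family of experiments increases with the sample size, since observations can be discarded and noise can be added. It is therefore enough to prove each bound at the extreme value of $N$.

With probability tending to one, a sample of Poisson size with mean $n+n^{2/3}$ has at least $n$ points, and one with mean $n-n^{2/3}$ has at most $n$. None of the theorems is affected by multiplying sample sizes by $1+o(1)$. We therefore take all samples, including those in Theorem 3, to have Poisson size.

Put

$$x_i=m\theta_i,\qquad\lambda=n/m,\qquad\Lambda=N/m,\qquad\rho=\tfrac12\min(1,R-1).$$

The cells are now independent. In one cell, the task is to turn $\operatorname{Poisson}(\Lambda x)$ into $\mathcal N(2\sqrt{\lambda x},1)$, or to turn $\mathcal N(2\sqrt{\Lambda x},1)$ into $\operatorname{Poisson}(\lambda x)$.

Consider any source $\{E_x\}$ and target $\{F_x\}$. Let $L$ be a finitely supported signed measure on the parameter set, with variation $|L|$ of total mass $\|L\|_1>0$. Let $A$ be an event in the target. Define

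$$\alpha=-\frac{\int F_x(A)\,L(dx)}{\|L\|_1},\qquad q=\frac{\int F_x(A)\,|L|(dx)}{\|L\|_1},$$

and let $\nu$ be the mass of the negative part of the signed measure $\int E_x\,L(dx)/\|L\|_1$. Call $(L,A)$ a *witness* if $\alpha>0$. All of these objects may depend on $n$.

**LEMMA 1.** *Given a witness, draw $x_1,\dots,x_m$ independently from $|L|/\|L\|_1$, and put*

$$\bar\delta=\inf_K\mathbb E\Big\|K\prod_iE_{x_i}-\prod_iF_{x_i}\Big\|.$$

(i) *If $m\alpha^2/q\to\infty$ and $\nu/\alpha\to0$, then $\bar\delta\to1$.*

(ii) *If $mq\to\infty$, $c\le m\alpha^2/q\le1$ and $\nu\le\alpha/10$, then $\liminf\bar\delta>0$.*

The proof is in Section A of the Appendix. The next lemma deals with the constraint $\sum\theta_i=1$.

**LEMMA 2.** *Assume (1.1), and consider either direction.*

(i) *If a one-cell kernel has squared Hellinger error $o(1/m)$, uniformly over $x\in[1/R,R]$, then the deficiency over $\Theta_R$ tends to $0$.*

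(ii) *Suppose that $\Lambda\le\log n$ and that a witness supported on $[1,1+\rho]$ has $m\alpha^2/q\ge n^c$ and $\nu/\alpha\to0$. Then the deficiency over $\Theta_R$ tends to $1$.*

PROOF. For (i), apply the kernel to each cell.

For (ii), draw $m'=\lceil m/\log^2n\rceil$ of the $x_i$ as in Lemma 1. Give the remaining coordinates the common nonrandom value for which $\bar x=m^{-1}\sum x_i$ has mean one. This value is $1-o(\rho)$, so $\theta_i=x_i/(m\bar x)$ defines a point of $\Theta_R$ for large $n$.

Replacing $\theta_i$ by $x_i/m$ changes either experiment by a squared Hellinger distance of at most $(m\log n)(\sqrt{\bar x}-1)^2$. The expectation of this bound is at most $(m'/m)\log n\to0$. The deficiency is therefore at least $\bar\delta-o(1)$, where $\bar\delta$ refers to the $m'$ random cells. Since $m'\alpha^2/q\to\infty$, Lemma 1(i) applies. □

Throughout, $j_0$ is a fixed integer large enough that $m\lambda^{j_0+1}\to0$.

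## 3. Normal observations from counts.

Assume the hypotheses of Theorem 1(i). Put $z_*=\sqrt{2(1-2ka)\log n}$. The claimed threshold is $m\Lambda_*$, where

$$\Lambda_*^k=|\kappa_k|\sqrt\lambda\,z_*.$$

Take $\Lambda=(1\pm\eta)\Lambda_*$. Each of $\lambda$, $\Lambda$ and $\rho$ is then bounded by a negative power of $n$.

After subtracting a constant, the target is $\mathcal N(\mu(x),1)$ with $\mu(x)=2\sqrt\lambda(\sqrt x-1)$. Its density is $\phi(z)r_z(x)$, where $r_z(x)=\exp(z\mu(x)-\mu(x)^2/2)$. Define

$$G_z(x)=e^{\Lambda x}\big(r_z(x)-1\big).$$

Differentiating in $x$ gives, uniformly for $|x-1|\le2\rho$,

$$|G_z^{(l)}(x)|\le C\sqrt\lambda\,e^{|z|}\qquad(l\le k+1,\ z\in\mathbb R), \tag{3.1}$$

$$G_z^{(l)}(x)=\sqrt\lambda\,\big(\kappa_lz+o(1)\big)\qquad(1\le l\le k,\ |z|\le\log n). \tag{3.2}$$

In (3.2) the leading term comes from $z\mu^{(l)}(x)$. Every other term has an additional factor $\Lambda$, $\rho$ or $\sqrt\lambda$, multiplied by at most a power of $\log n$.

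### 3.1. *The kernel.*

Let $\Lambda=(1+\eta)\Lambda_*$ and $B_l(z)=G_z^{(l)}(1)/l!$. These functions have mean zero under $\phi$, because $\int G_z(x)\phi(z)\,dz=0$ for every $x$. Also $B_0=0$.

Set $T_k=(1+\eta/2)z_*$, and $T_l=\log n$ for $l<k$. Let $\tilde B_l$ be $B_l1\{|z|\le T_l\}$ minus its mean under $\phi$. By (3.1) that mean is $o(\sqrt\lambda)$, and

$$\|B_l-\tilde B_l\|_{L^2(\phi)}^2\le\lambda\exp\big(-(1+o(1))T_l^2/2\big). \tag{3.3}$$

Define $w_0,\dots,w_k$ by the polynomial identity

$$\sum_{j=0}^kw_j(z)\frac{(\Lambda x)^j}{j!}=\sum_{l=1}^k\tilde B_l(z)(x-1)^l,$$

and put $w_j=0$ for $j>k$. Each $w_j$ has mean zero under $\phi$. By (3.2),

$$|w_k|=\frac{k!\,|\tilde B_k|}{\Lambda^k}\le\frac{1+\eta/2}{1+\eta}+o(1),\qquad |w_j|\le\frac{C\sqrt\lambda\log n}{\Lambda^j}\to0\quad(j<k).$$

For large $n$, therefore, $\phi(1+w_j)$ is a probability density. The kernel draws from it when the count is $j$.

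The output has density $\phi(z)[1+e^{-\Lambda x}\sum_l\tilde B_l(z)(x-1)^l]$, which is at least $\phi(z)/2$. The target has density $\phi(z)[1+e^{-\Lambda x}G_z(x)]$. Taylor's theorem and (3.1) give

$$mH^2\le Cn\rho^{2k+2}+Cm\sum_{l=1}^k\rho^{2l}\|B_l-\tilde B_l\|^2_{L^2(\phi)}.$$

The first term vanishes because $2a(k+1)>1$. By (3.3), the terms with $l<k$ are smaller than any power of $n$. The term with $l=k$ is at most $n^{(1-2ka)(1-(1+\eta/2)^2)+o(1)}$. Hence $mH^2\to0$.

### 3.2. *The witness.*

Let $\Lambda=(1-\eta)\Lambda_*$. With $h=\rho/k$, define $L$ by

$$\int g\,dL=D_h^k\big[e^{\Lambda x}g(x)\big]_{x=1}. \tag{3.4}$$

Multiplying a Poisson probability by $e^{\Lambda x}$ leaves $(\Lambda x)^j/j!$, whose differences are nonnegative. Thus $\nu=0$. Also $\|L\|_1\le2^ke^{2\Lambda}$.

Take

$$A=\{z:(1-\eta/2)z_*\le-\operatorname{sign}(\kappa_k)\,z\le z_*\}.$$

For $z\in A$ and large $n$, (3.2) gives

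$$\int r_z\,dL=h^k\big[\Lambda^ke^{\Lambda\xi}+G_z^{(k)}(\xi)\big]\le-h^k\sqrt\lambda.$$

On $A$ the ratio $r_z(x)$ tends uniformly to one. Hence $q\sim\int_A\phi$ and $\alpha\ge c\rho^k\sqrt\lambda\,q$. It follows that

$$m\alpha^2/q\ge c\,n\rho^{2k}q=n^{(1-2ka)(1-(1-\eta/2)^2)+o(1)},$$

and the exponent is positive.

## 4. Counts from normal observations.

Assume the hypotheses of Theorem 1(ii). Put $t=\sqrt x-1$ and $\sigma=2\sqrt\Lambda$. After centering, the source is $Y\sim\mathcal N(\sigma t,1)$. The target probabilities $p_j(t)=e^{-\lambda x}(\lambda x)^j/j!$ satisfy

$$p_j(t)\,e^{2\Lambda t^2}=p_j(0)M_j(t),\qquad M_j(t)=(1+t)^{2j}e^{2\Lambda t^2-\lambda(2t+t^2)}. \tag{4.1}$$

The issue is whether $M_j$ agrees with a moment generating function up to order

$$k_j=\max\{0,\lfloor e_j/(2a)\rfloor\}.$$

**LEMMA 3.** *The number $\gamma_{j,l}$ exists and is at least $j/2$. The matrix (1.2) is positive definite for $\Lambda>\gamma_{j,l}$ and has a negative eigenvalue for $0<\Lambda<\gamma_{j,l}$.*

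The proof is in Section B of the Appendix.

### 4.1. *The kernel.*

Let $\Lambda=(1+\eta)N^*/m$. We shall find probability densities $g_1,\dots,g_{j_0}$, supported in $\{|\sigma y|\le C\}$, such that

$$\int(\sigma y)^rg_j(y)\,dy=M_j^{(r)}(0)\quad(r\le k_j),\qquad\sup_y\frac{p_j(0)g_j(y)}{\phi(y)}\to0. \tag{4.2}$$

Given $Y$, the kernel returns $j\in\{1,\dots,j_0\}$ with probability $p_j(0)g_j(Y)/\phi(Y)$, and otherwise returns $0$. By (4.1) and Taylor's theorem, the overall probability of returning $j\ge1$ is

$$p_j(0)\,e^{-2\Lambda t^2}\int e^{\sigma ty}g_j(y)\,dy=p_j(t)\big(1+O(\rho^{k_j+1})\big).$$

The outcome $0$ has probability near one. Its contribution to $H^2$ is therefore at most a constant times the square of the total error in the other probabilities. Since $e_j<2a(k_j+1)$, we obtain

$$mH^2\le C\sum_{j=1}^{j_0}m\lambda^j\rho^{2k_j+2}+Cm\lambda^{j_0+1}\to0.$$

It remains to establish (4.2).

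*The case $a>1/4$.* Here $k_j=1$ for $j\le J$, and $k_j=0$ otherwise. Take $g_j$ uniform on an interval of length one, centered at $(j-\lambda)/\sqrt\Lambda$ if $j\le J$ and at $0$ if $j>J$. The support and moment conditions hold. For $j\le J$, the supremum in (4.2) is at most

$$C\lambda^j\exp\big(\tfrac12(j/\sqrt\Lambda+\tfrac12)^2\big)=\lambda^{\,j-j^2/((1+\eta)J)+o(1)}\to0.$$

For $j>J$ it is $O(\lambda^j)$.

*The case $a<1/4$.* Now $\Lambda$ is a constant. We use Gauss quadrature in the following form [Akhiezer (1965), Chapter 1]. If $s_0=1,s_1,\dots,s_{2l+1}$ are real and $(s_{p+q})_{p,q=0}^l$ is positive definite, then these numbers are the moments of a probability measure with $l+1$ atoms.

If $k_j=0$, take $g_j$ uniform on $[-1/2,1/2]$. Otherwise let $l=\lfloor k_j/2\rfloor$, and let $v\in\mathbb R^{k_j}$ be the limit of $(M_j^{(r)}(0))_{1\le r\le k_j}$ as $\lambda\to0$. Its Hankel matrix is (1.2). This is positive definite, trivially when $l=0$ and by Lemma 3 when $l\ge1$.

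Positive definiteness is an open condition. Hence $v$ is interior to a simplex whose vertices are moment vectors of finitely supported laws. Convolve these laws with a uniform distribution narrow enough that $v$ remains interior. For large $n$, a mixture of the smoothed laws then has exactly the required moments. After rescaling by $\sigma$, its density and support are bounded independently of $n$. Since $p_j(0)\to0$, (4.2) follows.

### 4.2. *The witness.*

Let $\Lambda=(1-\eta)N^*/m$. We describe $L$ in the coordinate $t$, and keep its support in $[0,\rho/3]$ so that $x\in[1,1+\rho]$.

*The case $a>1/4$.* Put $h=\rho/3$ and $w=2J(1-\eta/4)h$. Define $\int g\,dL=e^wg(0)-g(h)$, and let $A=\{J\}$. Then

$$\int p_J\,dL=-p_J(0)\,h\,\big(J\eta/2+o(1)\big).$$

Thus $\alpha\asymp h\lambda^J$ and $q\asymp\lambda^J$. This gives $m\alpha^2/q=n^{e_J-2a+o(1)}$, with a positive exponent. By (1.3) with $\zeta=\sigma h$,

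$$\nu\le Ch\,\lambda^{J(1-\eta/4)^2/(1-\eta)}=o(\alpha).$$

*The case $a<1/4$.* Choose $j,l\ge1$ with $e_j>4la$ and $\Lambda<\gamma_{j,l}$. By Lemma 3, there is a fixed real polynomial $P$ of degree at most $l$ such that $P(d/dt)^2M_j(0)$ converges to a negative number. With $h=\rho/(6l)$, define

$$\int g\,dL=h^{2l}\,P(D_h/h)^2\big[e^{2\Lambda t^2}g(t)\big]_{t=0}.$$

Then $\|L\|_1\le C$. Applied to the source density $\phi(y-\sigma t)$, this functional gives

$$h^{2l}\phi(y)\,P\big((e^{\sigma hy}-1)/h\big)^2\ge0,$$

so $\nu=0$.

Take $A=\{j\}$. As $h\to0$, the difference quotients of $M_j$ converge to its derivatives, uniformly in $\lambda\le1$. By (4.1), $\alpha\ge c\lambda^jh^{2l}$. Since $q\le C\lambda^j$, we obtain $m\alpha^2/q\ge n^{e_j-4la+o(1)}$, again with a positive exponent.

## 5. Proof of Theorem 1.

At $N=(1+\eta)N^*$, the kernels of Sections 3.1 and 4.1 satisfy Lemma 2(i). At $N=(1-\eta)N^*$, the ratio $\Lambda$ is bounded, and the witnesses of Sections 3.2 and 4.2 satisfy Lemma 2(ii). Monotonicity in $N$ completes the proof. □

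## 6. A fixed bound on the ratios.

We now prove Theorem 2, so $R$ and $\rho$ are constants. The witnesses use a number of points that grows like $\log n$.

### 6.1. *A witness against the Poisson source.*

Let $\Lambda=c_1\log n$, and use (3.4) with $k=\lceil c_2\log n\rceil$. As before, $\nu=0$. Choose the constants in the following order.

1. Take $c_2$ so small that $(\rho/6e)^k\ge n^{-1/5}$ for large $n$.
2. Take $r\ge4$ so large that $((r-2)/3)^k\ge n^b$.
3. Take $c_1=1/(5(r+1))$.

Let $A$ be the positive or the negative half-line. Its probability under $\mathcal N(2\sqrt{\lambda x},1)$ is

$$F(x)=\tfrac12\pm\sqrt{\lambda x}\;g(\lambda x),\qquad g(w)=\sqrt{2/\pi}\int_0^1e^{-2wv^2}dv.$$

The function $G(x)=e^{\Lambda x}F(x)$ is analytic in the disc $|x|<r$ cut along the negative axis. On the circle, $|F|\le1$ for large $n$. For $\xi\in[1,2]$, Cauchy's formula gives

$$\frac{G^{(k)}(\xi)}{k!}=\pm\frac{(-1)^{k+1}}\pi\int_0^r\frac{e^{-\Lambda s}\sqrt{\lambda s}\,g(-\lambda s)}{(\xi+s)^{k+1}}\,ds+O\big(e^{\Lambda r}(r-2)^{-k}\big).$$

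Choose the half-line that makes the first term negative. Restricting the integral to $[0,1]$ shows that its magnitude is at least $c\sqrt\lambda\,e^{-\Lambda}3^{-k}$. The ratio of the error term to this bound is $O(n^{1/5-b}\lambda^{-1/2})=o(1)$.

Since $h^kk!\ge(\rho/e)^k$ and $\|L\|_1\le2^ke^{2\Lambda}$,

$$\alpha\ge c\sqrt\lambda\,e^{-3\Lambda}(\rho/6e)^k\ge c\sqrt\lambda\,n^{-2/5}.$$

Thus $m\alpha^2/q\ge cn^{1/5}$, and Lemma 2(ii) applies.

### 6.2. *A witness against the normal source.*

Let $\Lambda=c_3\log n$, $\sigma=2\sqrt\Lambda$, $u=\sqrt x$ and $h=\rho/3$. The function

$$\chi(w)=w+\log\big|1-(e^{hw}-1)/h\big|$$

equals $-(1+h)w^2/2+O(|w|^3)$ near zero and is bounded above by $C(1+|w|)$. Hence $\chi(w)\le Kw^2/2$ on $\mathbb R$ for some constant $K>0$.

With $l=\lceil K\sigma^2\rceil$, put

$$Q(v)=e^{2l\chi(v/2l)}=e^v\Big(1-\frac{e^{hv/2l}-1}h\Big)^{2l}=\sum_{i=0}^{2l}a_ie^{u_iv},\qquad u_i=1+\frac{ih}{2l}.$$

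Let $L$ place mass $a_ie^{\sigma^2u_i^2/2}$ at $x=u_i^2$. Applied to the source density $\phi(y-\sigma u)$, it gives $\phi(y)Q(\sigma y)\ge0$. Thus $\nu=0$. Moreover,

$$\|L\|_1\le e^{2\sigma^2}(1+2/h)^{2l}\le e^{C\Lambda}.$$

Take $A=\{1\}$ and $s=\sigma^2-2\lambda$. The identity $\mathbb E[e^{u\sqrt sZ}(Z^2-1)]=su^2e^{su^2/2}$ yields

$$\int\lambda xe^{-\lambda x}\,L(dx)=\frac\lambda s\,\mathbb E\big[Q(\sqrt sZ)(Z^2-1)\big].$$

We have $Q(\sqrt sz)\le e^{z^2/4}$, and $Q(\sqrt sz)\to e^{-(1+h)z^2/(4K)}$ for every $z$. By dominated convergence, the expectation has a strictly negative limit.

Therefore $\alpha\ge\lambda e^{-C\Lambda}$ for large $n$, with $C$ independent of $c_3$. Since $q\le2\lambda$, we get $m\alpha^2/q\ge n^{1-2Cc_3}/2$. Lemma 2(ii) applies when $c_3$ is small.

### 6.3. *The two kernels.*

Let $\Lambda=C_1\log n$ with $C_1$ large, and let $I=[1/(2R),2R]$.

*Counts from normal observations.* The source provides $U\sim\mathcal N(u,\sigma^{-2})$, where $u=\sqrt x$. Following the device of imaginary noise [Stefanski (1989)], put

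$$g_j(u)=u^{2j}e^{-\lambda u^2},\qquad v_j(y)=\mathbb E\,g_j(y+iZ/\sigma).$$

The function $v_j$ is real, and $\mathbb Ev_j(U)=g_j(u)$ by the mean value property of entire functions. For $j\le j_0$, we have $|v_j(y)|\le C(1+|y|)^{2j}$, and $v_j(y)\to y^{2j}$ uniformly on $I$.

For large $n$ we may therefore return $j\in\{1,\dots,j_0\}$ with probability $\lambda^jv_j(U)1_I(U)/j!$, and return $0$ otherwise. Since $\mathbb P(U\notin I)\le2e^{-c\Lambda}$, the total-variation error is at most $C\lambda e^{-c\Lambda}+C\lambda^{j_0+1}$. This is $o(1/m)$ for large $C_1$, and $H^2$ is at most twice as large.

*Normal observations from counts.* We use the following lemma, proved in Section C of the Appendix.

**LEMMA 4.** *Fix $j$, and let $X\sim\operatorname{Poisson}(\Lambda x)$. If $C_1$ is large enough, there is a statistic $T_j(X)$ with $|T_j|\le C\Lambda^{1/4}$ and $|\mathbb ET_j-x^{j/2}|\le1/n$, for all $x\in[1/R,R]$ and all large $n$.*

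Let $\mathrm{He}_j$ be the Hermite polynomials. The target density is $\phi(z)\sum_{j\ge0}(2\sqrt{\lambda x})^j\mathrm{He}_j(z)/j!$. Let $\widetilde{\mathrm{He}}_j$ be $\mathrm{He}_j1\{|z|\le\log n\}$ minus its mean under $\phi$. Given $X$, draw from the density

$$\phi(z)\Big[1+\sum_{j=1}^{j_0}\frac{(2\sqrt\lambda)^j}{j!}\,T_j(X)\,\widetilde{\mathrm{He}}_j(z)\Big].$$

The bracket tends uniformly to one, so this defines a kernel. Truncating the Hermite polynomials costs less than any power of $n$ in $L^2(\phi)$. Hence $H^2\le C(\lambda n^{-2}+\lambda^{j_0+1})=o(1/m)$.

Lemma 2(i) applies to both kernels, and Theorem 2 is proved. □

## 7. Applying the method to nonparametric experiments.

Put $s=\beta/d<1/2$ and $m_0=n^{1/(2s)}$. The critical sample sizes in Theorem 3 are $\sqrt{nm_0}$ and $m_0/\log n$. At these sizes a preliminary estimator locates $f$ to within $o(n^{-1/4})$, which places the problem on the first step of Theorem 1.

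For $m$ a power of $2^d$, divide $[0,1]^d$ into $m$ equal cubes. Let $V_m$ be the space of piecewise polynomials of degree less than $\beta$, and let $\Pi_m$ be the orthogonal projection onto it. The projections are uniformly bounded in the supremum norm, and Taylor's theorem gives

$$\|g-\Pi_mg\|_\infty\le C\|g\|_{C^\beta}\,m^{-s}. \tag{7.1}$$

We use two standard estimation bounds, both uniform over $\mathcal H$ [see Giné and Nickl (2016), Chapter 5]. There are estimators $\hat f$, taking finitely many values in $\mathcal H$, such that

$$\mathbb E\|\hat f-f\|_4^4\le CN^{-4s/(2s+1)}\quad\text{in }\bar{\mathcal P}_N, \tag{7.2}$$

$$\mathbb P\big(\|\hat f^{1/2}-f^{1/2}\|_\infty>N^{-s/(2s+1)}\log N\big)\to0\quad\text{in }\bar{\mathcal Q}_N. \tag{7.3}$$

They are obtained by projecting the data on $V_m$ with $m\asymp N^{1/(2s+1)}$ and then taking the nearest point of a fine finite net.

Constant factors in the sample sizes do not matter in Theorem 3. We may thus compute $\hat f$ from an independent copy of the source, and argue conditionally on it. By monotonicity, we may also assume that $N$ is within a factor $n^{o(1)}$ of its critical size.

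### 7.1. *White noise from a sample.*

A single partition, as in Section 3.1, would cost a factor $\sqrt{\log n}$. We avoid this loss by treating the resolution levels separately, using the following elementary kernel.

Given a statistic $S\in[-1,1]$ and a constant $\omega>0$, draw from the density

$$\phi(z)\big(1+\omega Sz\,1\{|\omega z|\le1/2\}\big).$$

The output density is at least $\phi/2$. Comparison with $e^{\mu z-\mu^2/2}$ in $L^2(\phi)$ shows that, for $|\mu|\le1$, its squared Hellinger distance from $\mathcal N(\mu,1)$ is at most

$$C\big[(\omega\,\mathbb ES-\mu)^2+\mu^2e^{-1/(16\omega^2)}+\mu^4\big]. \tag{7.4}$$

Suppose that $N/\sqrt{nm_0}\to\infty$. By (7.2), $n\,\mathbb E\|\hat f-f\|_4^4\to0$. Put $g=(f-\hat f)/\hat f^{1/2}$, which is bounded in $C^\beta$. Since

$$\big|2(f^{1/2}-\hat f^{1/2})-g\big|\le C(f-\hat f)^2,$$

it suffices to simulate $\sqrt n\,g\,dt+dW$. Equivalently, we need independent $\mathcal N(\mu_\psi,1)$ variables, with $\mu_\psi=\sqrt n\int g\psi$, as $\psi$ runs through an orthonormal basis.

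Choose powers of $2^d$ with $m_2\asymp N^2/n$ and $m_1\asymp\sqrt{Nm_2}$. Then $nm_2^{-2s}\to0$. Each of $n/N$, $N/m_1$ and $m_1/m_2$ is bounded by a negative power of $n$.

Use bases of $V_{m_1}$ and of the spaces $V_{2^dm}\ominus V_m$, $m\ge m_1$, obtained by rescaling fixed bases to each cube. A function of level $m$ is supported on a cube of volume $1/m$ and is bounded by $C\sqrt m$. The basis of $V_{m_1}$ is counted at level $m_1$.

Divide each level into a bounded number of groups whose members have disjoint supports. For $m\le m_2$, give every group its own independent Poisson process with intensity $N_mf$, where

$$N_m=cN(m/m_2)^{1/4}.$$

For small $c$, all of these processes can be obtained by splitting the source.

For a basis function $\psi$ of level $m\le m_2$, put

$$w=\frac{\psi}{B(m\hat f)^{1/2}},\qquad V=\sum_yw(y)-N_m\int w\hat f,\qquad\omega=\frac{B\sqrt{nm}}{N_m}.$$

The sum is over the points of the process assigned to $\psi$, and $B$ is a constant to be chosen. Then $\omega\,\mathbb EV=\mu_\psi$ and $\omega\le C(m/m_2)^{1/4}$. Also $|\mu_\psi|\le C\sqrt{n/m_1}\le1$.

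Apply the elementary kernel to $S$, the truncation of $V$ to $[-1,1]$. For levels above $m_2$, return standard normal variables. The outputs are independent, and by (7.1) the levels above $m_2$ contribute $O(nm_2^{-2s})$ to $H^2$. It remains to sum the three terms of (7.4).

*The first term.* Given an integer $r$, choose $B$ so large that $|V|\le1$ whenever the cube contains at most $r$ points. Then $|\mathbb ES-\mathbb EV|\le C(N/m_1)^{r+1}$. The sum is at most $Cm_2(N/m_1)^{2r+2}$, which vanishes for large $r$.

*The second term.* The basis of $V_{m_1}$ contributes at most $Cn\exp(-c\sqrt{m_2/m_1})\to0$. By (7.1), the other functions contribute at most

$$Cnm_2^{-2s}\sum_{\text{levels }m\le m_2}(m_2/m)^{2s}e^{-c\sqrt{m_2/m}}\le Cnm_2^{-2s}\to0.$$

*The third term.* If $\psi$ is supported on the cube $I$, two applications of the Cauchy–Schwarz inequality give $\mu_\psi^4\le n^2m^{-1}\int_Ig^4$. The sum is at most $C(n/m_1)\,n\|\hat f-f\|_4^4$, whose expectation vanishes.

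Hence $\delta(\bar{\mathcal P}_N,\bar{\mathcal Q}_n)\to0$.

### 7.2. *A sample from white noise.*

Suppose that $N\log n/m_0\to\infty$. For a large constant $B$, choose $m$ so that $\Lambda=N/m$ satisfies $B\le\Lambda\log n\le2^dB$. Then $m/m_0\to\infty$, and (1.1) holds with $b=1/(2s)$.

Write $u=f^{1/2}$ and $\hat u=\hat f^{1/2}$. By (7.3), we may assume that

$$\|u-\hat u\|_\infty\le\rho:=N^{-s/(2s+1)}\log N=n^{-1/(4s+2)+o(1)}.$$

Since $s<1/2$, we have $n\rho^4\to0$.

Let $v=\Pi_m(u-\hat u)$, so that $\|v\|_\infty\le C\rho$. By (7.1), the Poisson processes with intensities $nf$ and $n(\hat u+v)^2$ are at squared Hellinger distance $O(nm^{-2s})=o(1)$. We simulate the second process, one cube at a time.

On a cube $I$, let $\psi$ be the vector of orthonormal basis polynomials. Write $v=\langle\vartheta,\psi\rangle$, where $|\vartheta|\le C\rho/\sqrt m$. The source provides $Y\sim\mathcal N(2\sqrt N\vartheta,\mathrm{Id})$.

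Let $P_\vartheta$ be the law of the target process on $I$. For a configuration $\xi$ with at most $j_0$ points,

$$\log\frac{dP_\vartheta}{dP_0}(\xi)=2\sum_{y\in\xi}\log\Big(1+\frac{v(y)}{\hat u(y)}\Big)-n\int_I(2\hat uv+v^2)=2\sqrt N\langle\vartheta,\tau(\xi)\rangle+O(\rho^2),$$

where

$$\tau(\xi)=\frac1{\sqrt N}\Big[\sum_{y\in\xi}\frac{\psi(y)}{\hat u(y)}-n\int_I\hat u\psi\Big].$$

We have $|\tau(\xi)|^2\le C/\Lambda$, with $C$ independent of $B$.

Let $g$ be the uniform density on the unit cube centered at the origin, in the dimension of $Y$. Let $\phi$ now denote the standard normal density in that dimension. Given $Y$, return a configuration with between $1$ and $j_0$ points according to the measure

$$\frac{g(Y-\tau(\xi))}{\phi(Y)}\,P_0(d\xi).$$

The total mass of this measure is at most $C\lambda n^{C/B}$, which vanishes for large $B$. Assign the remaining probability to the empty configuration.

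At the nonempty configurations, the output has $P_0$-density

$$\int g(y-\tau(\xi))\,e^{2\sqrt N\langle\vartheta,y\rangle-2N|\vartheta|^2}dy=\exp\big(2\sqrt N\langle\vartheta,\tau(\xi)\rangle+O(\rho^2)\big).$$

This uses that $g$ has mean zero and that $N|\vartheta|^2\le C\rho^2$. As in Section 4.1,

$$mH^2\le Cn\rho^4+Cm\lambda^{j_0+1}\to0.$$

Hence $\delta(\bar{\mathcal Q}_N,\bar{\mathcal P}_n)\to0$.

### 7.3. *The lower bounds.*

Fix a smooth function $\psi$ supported inside the unit cube, with $\int\psi=0$, $|\psi|\le1$ and $\min\psi=-1$. Let $\psi_1,\dots,\psi_m$ be copies of the same height on $m$ equal subcubes, where $m$ is now any $d$th power. For $\rho=cm^{-s}$ with $c$ small, all the densities

$$f=1+\rho\sum_ix_i\psi_i,\qquad x_i\in\{-1,1\},$$

belong to $\mathcal H$. On this family both experiments are products over the cubes, so Lemma 1 applies directly. Below, $m=m_0n^{o(1)}$.

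*The sample as source.* Let $L$ have mass $1$ at $+1$ and mass $-1$ at $-1$. On one cube, the two Poisson intensities differ by at most $2\Lambda\rho$ in $L^1$, so $\nu\le\Lambda\rho$. The two normal shifts are at distance of order $\sqrt\lambda\rho$. Let $A$ be the half-space on which $-1$ has the larger likelihood. Then $q=1/2$ and $\alpha\asymp\sqrt\lambda\rho$, which gives

$$m\alpha^2/q\asymp(m_0/m)^{2s},\qquad\nu/\alpha\le CN/\sqrt{nm}. \tag{7.5}$$

*White noise as source.* Let $L$ have mass $e^{\rho/2}$ at $+1$ and mass $-1$ at $-1$. Let $A$ be the event that the cube contains exactly one point and that $\psi_i\le-1/2$ there. On $A$, the likelihood ratio of $-1$ to $+1$ lies between $e^\rho$ and $e^{3\rho}$. Thus $q\asymp\lambda$ and $\alpha\asymp\lambda\rho$.

With the choices of $m$ below, $\Lambda\to0$. Inequality (1.3), with $w=\rho/2$ and $\zeta\asymp\sqrt\Lambda\rho$, then gives

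$$m\alpha^2/q\asymp(m_0/m)^{2s},\qquad\nu/\alpha\le C(m/n)\,e^{-cm/N}. \tag{7.6}$$

*Choosing $m$.* In either direction, let $t_n$ be the ratio of $N$ to its critical size.

If $t_n\to0$, we may assume that $t_n\ge1/\log n$. Take $m\sim\sqrt{t_n}\,m_0$. By (7.5) or (7.6), Lemma 1(i) applies, and the deficiency tends to $1$.

If $t_n$ is bounded along a subsequence, we may increase it to a constant there. Take $m\sim Km_0$ with $K$ a large constant. Then Lemma 1(ii) applies, and the deficiency does not tend to $0$. This completes the proof of Theorem 3. □

## APPENDIX

### A. Proof of Lemma 1.

Let $B_i\in\{-1,1\}$ be the sign of $L$ at $x_i$. Put $\gamma=\alpha/q\le1$ and $r=\lceil mq/2\rceil$. Under either set of hypotheses, $mq\to\infty$.

The statistician must choose a set $S$ of $r$ cells, and receives the score $T=-\sum_{i\in S}B_i$. Composing a kernel with a rule for the target gives a rule for the source. The laws of $T$ under these two rules differ in total variation by at most the average error of the kernel.

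*The target.* With probability tending to one, at least $r$ cells have their observations in $A$. Choose the first $r$ of them. Given which cells fall in $A$, the chosen signs are independent with mean $-\gamma$.

*The source.* Given all the data, the signs are independent with posterior means $\beta_i$, and $\mathbb E(\beta_i)_-=\nu$. Couple them with independent fair signs $B_i'$, independent of the data and of $S$, so that

$$\mathbb E\big[(B_i'-B_i)_+\mid\text{data}\big]=(\beta_i)_-.$$

For every rule, therefore,

$$T\le T'+W,\qquad W\ge0,\qquad\mathbb EW\le m\nu\le2\gamma r\,\nu/\alpha, \tag{A.1}$$

where $T'$ is a sum of $r$ independent fair signs.

In case (i), $\gamma^2r\to\infty$. By Chebyshev's inequality, $\mathbb P(T\ge\gamma r/2)\to1$ in the target. In the source, (A.1) bounds this probability by $16/(\gamma^2r)+8\nu/\alpha\to0$. Hence $\bar\delta\to1$.

In case (ii), $\tau=\gamma\sqrt r$ is bounded away from zero and is eventually at most one. Let $\Psi$ denote truncation to $[-1,1]$. In the target, the central limit theorem gives

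$$\mathbb E\Psi(T/\sqrt r)=\mathbb E\Psi(\tau+Z)+o(1)\ge0.4\,\tau+o(1),$$

because $\mathbb P(|v+Z|<1)>0.4$ for $0\le v\le1$. In the source, (A.1) gives $\mathbb E\Psi(T/\sqrt r)\le\mathbb EW/\sqrt r\le0.2\,\tau$. Hence $2\bar\delta\ge0.2\,\tau-o(1)$. □

### B. Proof of Lemma 3.

For a polynomial $P$, put

$$\ell_\Lambda(P)=P(d/dt)\big[(1+t)^{2j}e^{2\Lambda t^2}\big]_{t=0}.$$

The matrix (1.2) represents the form $P\mapsto\ell_\Lambda(P^2)$ on polynomials of degree at most $l$.

If $\Lambda'>\Lambda$ and $U\sim\mathcal N(0,4(\Lambda'-\Lambda))$, then

$$\ell_{\Lambda'}(P^2)=\mathbb E\,\ell_\Lambda\big(P(\cdot+U)^2\big).$$

For $P\ne0$, the integrand is a nonzero polynomial in $U$, since its leading coefficient is the square of that of $P$. Positive semidefiniteness at $\Lambda$ therefore implies positive definiteness at every $\Lambda'>\Lambda$.

After $t$ is replaced by $t/\sqrt{4\Lambda}$, the function in brackets tends to $e^{t^2/2}$ as $\Lambda\to\infty$, together with its derivatives. The form is thus positive definite for large $\Lambda$. On the other hand, the leading $2\times2$ minor is $4\Lambda-2j$.

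The values of $\Lambda$ giving positive definiteness consequently form a half-line $(\gamma,\infty)$ with $j/2\le\gamma<\infty$. The matrix is singular at $\gamma$ and is not positive semidefinite below it. Hence $\gamma=\gamma_{j,l}$. □

### C. Proof of Lemma 4.

The Taylor series of $x^{j/2}$ about $2R$ converges geometrically on the complex disc $|x-2R|\le2R-1/(4R)$. It therefore has a partial sum $P$, of degree $K\le C\log n$, with error at most $1/(2n)$ on that disc. Cauchy's estimates give $|P^{(i)}(x)|\le C\,i!\,(4R)^i$ for $x\in I=[1/(2R),2R]$.

Let $\hat P(X)$ be the unbiased estimator of $P(x)$, obtained by replacing $x^i$ with $X(X-1)\cdots(X-i+1)/\Lambda^i$. Parseval's identity for the Poisson–Charlier polynomials gives, for $x\in I$,

$$\mathbb E\hat P(X)^2=\sum_{i=0}^K\frac{x^iP^{(i)}(x)^2}{i!\,\Lambda^i}\le C\sum_{i=0}^K\Big(\frac{32R^3K}\Lambda\Big)^i\le C,$$

provided that $\Lambda\ge64R^3K$.

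If $r$ is an integer with $r/\Lambda\in I$, apply this bound at $x=r/\Lambda$. There $\mathbb P(X=r)\ge c\Lambda^{-1/2}$, so $|\hat P(r)|\le C\Lambda^{1/4}$.

Take $T_j=\hat P(X)1\{X/\Lambda\in I\}$. For $x\in[1/R,R]$, the Cauchy–Schwarz inequality and the Poisson tail bound show that the truncation changes the mean by at most $Ce^{-c\Lambda}$. This is below $1/(2n)$ when $C_1$ is large. □
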